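\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\u{\mathbf{u}}
\def\d{\mathbf{d}}
\def\e{\mathbf{e}}
\def\w{\mathbf{w}}

\begin{document}

\title[Robust Simulation Functions: A Short Proof]{Robust Simulation Functions with Disturbance Refinement: A Short Proof under a Corrected Slope Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note deals with the construction, due to Wooding, Lavaei and Soudjani, of \emph{robust simulation functions with disturbance refinement} for control systems with one slope-restricted nonlinearity. We give a short and complete proof of the construction and of its output error bound, with the original interfaces and constants. We assume the original four matching equalities and output inequality, and a Lyapunov inequality at every slope that occurs between the two systems. The original statement imposes the Lyapunov inequality at the upper slope only, and a scalar example shows that it is false in that form. The correction is the least possible in the following sense: on unconstrained state and input spaces, it is necessary if the conclusion is to hold for every disturbance matrix of the concrete system, a matrix on which the original hypotheses place no restriction.
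\end{abstract}

\maketitle

\section{Introduction}

Formal controller synthesis becomes expensive very quickly as the state dimension grows, and power networks are a typical case. One remedy is to design the controller on a reduced-order abstraction and pass it to the concrete system through an interface. A \emph{simulation function} then certifies that the two outputs stay close.

Girard and Pappas~\cite{GP09} constructed such functions for linear systems as square roots of quadratic forms. The work~\cite{KWL20} admits disturbances in the concrete system, and~\cite{WLVS23} forwards measured disturbances to the abstraction through a second interface. Wooding, Lavaei and Soudjani~\cite[Theorems~1 and~2]{WLS23} extend this \emph{disturbance refinement} to slope-restricted nonlinearities, and base their control of the New England 39-bus system on it. Their result is our subject.

Related theorems are known without a disturbance interface. Zamani and Arcak~\cite[Theorem~5.5]{ZA18} treat the same nonlinearities by matching equalities and a $3\times3$ block matrix inequality. Niu, Girard and Scarciotti~\cite[Theorem~4]{NGS26} treat more general systems by an invariance equation and an incremental Lyapunov function, under an extra boundedness condition that they verify with Young's inequality. The error bounds of both works differ from that of~\cite{WLS23}.

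\smallskip
\noindent\textbf{Original Contributions.} We prove the construction of~\cite{WLS23} and its error bound (Theorems~\ref{thm:one} and~\ref{thm:two}) with one correction: the Lyapunov inequality must hold at every slope that occurs, for which the two extreme slopes suffice. We do not prove the printed version, which tests the upper slope alone, because it is false (Section~\ref{sec:poc}). Theorem~\ref{thm:three} shows that, on unconstrained spaces, our version covers all data for which the printed conclusion holds for an arbitrary disturbance matrix. We also prove the feasibility lemma that~\cite{WLS23} states without proof, for a stabilisable linear part and with the corrected inequality.

The proof is simpler than the earlier ones known to us in three respects.
\begin{enumerate}
\item The full error dynamics are never expanded and regrouped. (This calculation is left to the reader in~\cite{WLS23}.) We evaluate the error velocity where the error is zero, so that the feedback terms vanish and all values of the nonlinearity coincide. We then move the concrete state alone.
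\item A single Cauchy--Schwarz step finishes the construction. It needs no derivative of a square root, as in~\cite{WLS23}, no block matrix, as in~\cite{ZA18}, and no Young inequality, as in~\cite{NGS26}.
\item The error bound follows from the sign of one derivative. This replaces the crossing-time contradiction of~\cite{WLS23} and the comparison lemmas of~\cite{NGS26,HLA26}.
\end{enumerate}

The ingredients are classical, and the saving comes from their arrangement. The candidate function and the final estimate go back to~\cite{GP09}. Reading matching equalities as an invariance condition is the viewpoint of output regulation~\cite{IB90}, and~\cite{NGS26} is the closest use of it that we know. Testing extreme slopes is standard for polytopic differential inclusions~\cite{BEFB94}. The truncation in the third step is the device usually named after Stampacchia. Necessary and sufficient conditions in the spirit of Theorem~\ref{thm:three} are known for contractivity of Lur'e systems~\cite{SDB25}.

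Section~\ref{sec:prel} fixes the class of systems and a running case study. Section~\ref{sec:sim} states the results, Section~\ref{sec:poc} works out the case study, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{app} and use no result of the works above.

\section{Notations and Preliminaries}\label{sec:prel}

We write $\lVert\cdot\rVert$ for the Euclidean norm and the matrix norm it induces, and $\lVert\cdot\rVert_\infty$ for the essential supremum of the norm of a signal. Symmetric matrices are compared in the semidefinite order, and $\mathbb{I}$ is the identity matrix. A \emph{gain} is a function $\R^+\to\R^+$ that is either identically zero or of class $\kappa$ (continuous, strictly increasing and zero at zero). Subscript $1$ marks the concrete system and subscript $2$ its abstraction.

\begin{definition}[Systems]
For $z\in\{1,2\}$, let
\begin{equation}\label{eq:sys}
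\Sigma_z:\begin{cases}
\dot\x_z=g_z(\x_z,\u_z,\d_z):=A_z\x_z+B_z\u_z+D_z\d_z+E_z\phi(F_z\x_z),\\
\y_z=C_z\x_z,
\end{cases}
\end{equation}
with state $\x_z\in\R^{n_z}$, input $\u_z\in\R^p$, output $\y_z\in\R^m$ and disturbance $\d_z\in\R^s$, where $n_z,s\ge1$. The vector $\d_z$ collects the external and internal disturbances. Here $E_z$ is a column, $F_z$ is a row, and $\phi:\R\to\R$ satisfies, for some real $a\le b$,
\[
a\le\frac{\phi(c)-\phi(c')}{c-c'}\le b\qquad\text{whenever }c\ne c'.
\]
\end{definition}

Trajectories are locally absolutely continuous and satisfy~\eqref{eq:sys} almost everywhere.

\smallskip
\noindent\textbf{Running Case Study.} For a parameter $\beta\in\{0,1\}$, consider the scalar systems
\begin{equation}\label{eq:ex}
\begin{aligned}
\dot\x_1&=-\x_1-2\sin\x_1+\beta\u_1+\d_1, &\qquad \y_1&=\x_1,\\
\dot\x_2&=-\x_2-2\sin\x_2+\u_2+\beta\d_2, & \y_2&=\x_2.
\end{aligned}
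\end{equation}
Thus $A_z=-1$, $E_z=-2$, $C_z=F_z=1$, $B_1=D_2=\beta$, $B_2=D_1=1$, $\phi=\sin$ and $[a,b]=[-1,1]$.

\section{Simulation Functions}\label{sec:sim}

\subsection{Robust Simulation Function with Disturbance Refinement}
Two continuous \emph{interfaces} couple the systems through $\u_1=u_\V(\u_2,\x_1,\x_2)$ and $\d_2=d_\V(\d_1,\x_1,\x_2)$. The derivative of a function $W(\x_1,\x_2)$ along the coupled dynamics is
\[
\Lie W:=\frac{\partial W}{\partial\x_1}g_1(\x_1,u_\V,\d_1)+\frac{\partial W}{\partial\x_2}g_2(\x_2,\u_2,d_\V).
\]

\begin{definition}[Robust Simulation Functions]\label{def:rsf}
Let $\V(\x_1,\x_2)\ge0$ have a continuously differentiable square. We call $\V$ a robust simulation function (RSF) from $\Sigma_2$ to $\Sigma_1$, with interfaces $u_\V,d_\V$ and gains $\gamma_1,\gamma_2$, if for all $\x_1,\x_2,\u_2,\d_1$,
\begin{gather}
\lVert C_1\x_1-C_2\x_2\rVert\le\V,\label{eq:out}\\
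\gamma_1(\lVert\d_1\rVert)+\gamma_2(\lVert\u_2\rVert)\le\V\quad\Longrightarrow\quad\Lie(\V^2)\le0.\label{eq:decay}
\end{gather}
\end{definition}

\begin{remark}
In~\cite[Definition~3]{WLS23}, $\V$ is smooth and the decay inequality reads $\Lie\V\le0$. Every such function satisfies Definition~\ref{def:rsf}, and the two inequalities are equivalent wherever $\V>0$, since $\Lie(\V^2)=2\V\Lie\V$. Some convention of this kind is needed, as the function constructed in~\cite{WLS23} is not differentiable at its zeros. Likewise, we allow zero gains because the formulae of~\cite{WLS23} can produce them.
\end{remark}

\subsection{Nonlinear Systems under Large Measurable Disturbance}
Fix $P\in\R^{n_1\times n_2}$ and matrices $K_i,Q_i,R_i,L_{ij}$, $i,j\in\{1,2\}$, of compatible sizes. With $\e:=\x_1-P\x_2$, the interfaces of~\cite{WLS23} are
\begin{subequations}\label{eq:int}
\begin{align}
u_\V&=K_2\e+Q_2\x_2+R_2\u_2+L_{21}\phi(F_1\x_1)-L_{22}\phi(F_1P\x_2),\\
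d_\V&=K_1\e+Q_1\x_1+R_1\d_1+L_{11}\phi(F_1\x_1)-L_{12}\phi(F_1P\x_2).
\end{align}
\end{subequations}
For a positive-definite matrix $M$ and a constant $\lambda>0$, the candidate function and gains are
\begin{equation}\label{eq:cand}
\begin{gathered}
\V=\sqrt{\e^TM\e},\\
\gamma_1(\nu)=\frac{\lVert\sqrt M(D_1-PD_2R_1)\rVert}{\lambda}\nu,\qquad
\gamma_2(\nu)=\frac{\lVert\sqrt M(B_1R_2-PB_2)\rVert}{\lambda}\nu.
\end{gathered}
\end{equation}

\begin{problem}
Find conditions under which~\eqref{eq:int} and~\eqref{eq:cand} define an RSF, and bound the resulting distance between the outputs.
\end{problem}

Let $\Sl\subseteq[a,b]$ be the set of slopes that occur, that is, the set of numbers $\delta$ such that
\begin{equation}\label{eq:slope}
\phi(F_1\x_1)-\phi(F_1P\x_2)=\delta F_1\e
\end{equation}
for some pair $(\x_1,\x_2)$ with $F_1\e\ne0$. If $F_1=0$, put $\Sl=\{b\}$. Every pair satisfies~\eqref{eq:slope} for some $\delta\in\Sl$, because both sides vanish when $F_1\e=0$. Define $H(\delta):=\bar A+\delta\bar EF_1$, where
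\[
\bar A:=A_1+B_1K_2-PD_2(K_1+Q_1),\qquad \bar E:=E_1+B_1L_{21}-PD_2L_{11},
\]
and consider the inequalities
\begin{subequations}\label{eq:lmi}
\begin{align}
&C_1^TC_1\le M,\label{eq:lmia}\\
&H(\delta)^TM+MH(\delta)\le-2\lambda M\qquad\text{for all }\delta\in\Sl.\label{eq:lmib}
\end{align}
\end{subequations}
Since $H$ is affine in $\delta$, it suffices to test~\eqref{eq:lmib} at $a$ and $b$. In~\cite{WLS23} it is imposed only at an upper bound $\bar\delta$ of the slopes.

The following lemma is~\cite[Lemma~1]{WLS23} with the corrected inequality, where we read ``stabilisable'' as a property of the linear part. Like the original, it concerns~\eqref{eq:lmi} alone. The theorems do not depend on it.

\begin{lemma}\label{lem}
If $(A_1,B_1)$ is stabilisable, then $K_1,K_2,P,D_2,Q_1,L_{11},L_{21}$, a positive-definite $M$ and $\lambda>0$ can be chosen so that every $H(\delta)$ is Hurwitz and~\eqref{eq:lmi} holds. Any $P$ and $D_2$ with $E_1\in\operatorname{im}[B_1\ \ PD_2]$ may be used.
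\end{lemma}

We now state the main result.

\begin{theorem}\label{thm:one}
Let $\Sigma_1,\Sigma_2$ be as in~\eqref{eq:sys}, let $M$ be positive definite and let $\lambda>0$. Suppose that~\eqref{eq:lmi} holds and that
\begin{subequations}\label{eq:match}
\begin{align}
&C_2=C_1P,\label{eq:ma}\\
&F_2=F_1P,\label{eq:mb}\\
&A_1P+B_1Q_2=PA_2+PD_2Q_1P,\label{eq:mc}\\
&E_1=PE_2-B_1(L_{21}-L_{22})+PD_2(L_{11}-L_{12}).\label{eq:md}
\end{align}
\end{subequations}
Then, for arbitrary $R_1$ and $R_2$, the function $\V$ in~\eqref{eq:cand} is an RSF from $\Sigma_2$ to $\Sigma_1$ with the interfaces~\eqref{eq:int} and the gains~\eqref{eq:cand}.
\end{theorem}

The error bound applies to every RSF, and in particular to the one just constructed.

\begin{theorem}\label{thm:two}
Let $\V$ be an RSF from $\Sigma_2$ to $\Sigma_1$ with gains $\gamma_1,\gamma_2$, and let $\u_2,\d_1$ be measurable and essentially bounded. Along any trajectory of the two systems coupled by the interfaces of $\V$, and for all $t\ge0$,
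\begin{equation}\label{eq:eps}
\lVert\y_1(t)-\y_2(t)\rVert\le\epsilon:=\max\bigl\{\V(\x_1(0),\x_2(0)),\ \gamma_1(\lVert\d_1\rVert_\infty)+\gamma_2(\lVert\u_2\rVert_\infty)\bigr\}.
\end{equation}
\end{theorem}

Both theorems remain valid, with the same proofs, if states and inputs are confined to subsets and the interfaces return admissible values.

The matrix $D_1$ appears in no hypothesis of Theorem~\ref{thm:one} or of its counterpart in~\cite{WLS23}. Both therefore make a claim about every $D_1$. The next theorem shows that~\eqref{eq:lmi} is exactly what this claim requires.

\begin{theorem}\label{thm:three}
Let states, inputs and disturbances range over the whole spaces. Fix all data except $D_1$, with $M$ positive definite, $\lambda>0$ and~\eqref{eq:match} satisfied. Then~\eqref{eq:int} and~\eqref{eq:cand} define an RSF for every $D_1\in\R^{n_1\times s}$ if and only if~\eqref{eq:lmi} holds.
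\end{theorem}

\begin{remark}
The single test at $\bar\delta$ does imply~\eqref{eq:lmib} when $\bar EF_1=0$, which includes linear systems, since $H$ is then constant. It also does so when $M\bar E=cF_1^T$ with $c\ge0$, since $\e^TMH(\delta)\e$ is then nondecreasing in $\delta$. In these cases Theorem~\ref{thm:one} gives the statement of~\cite{WLS23} under its printed hypotheses.
\end{remark}

\section{Proof of Concept}\label{sec:poc}

\noindent\textbf{Running case study (continued).} For the systems~\eqref{eq:ex}, equality~\eqref{eq:ma} forces $P=1$. Taking all $Q_i$ and $L_{ij}$ to be zero satisfies~\eqref{eq:match} and gives
\[
H(\delta)=-1+\beta(K_2-K_1)-2\delta.
\]

\subsection{The Upper Slope Alone}
Let $\beta=0$. The linear parts are Hurwitz. The unforced nonlinear systems are also globally exponentially stable: from $x\sin x\ge-x^2/\pi$ we get
\[
x(-x-2\sin x)\le-(1-2/\pi)x^2.
\]
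The stabilisability hypotheses of~\cite[Theorem~1]{WLS23} thus hold in either sense. Moreover $\bar\delta=1$ and $H(1)=-3$, so $M=1$ and $\lambda=3$ satisfy its matrix inequalities.

However, at $(\x_1,\x_2)=(3\pi/2,\pi)$ with $\u_2=\d_1=0$, we have
\[
\e=\frac\pi2,\qquad\dot\e=2-\frac\pi2>0.
\]
Hence~\eqref{eq:decay} fails. The trajectory from this point also exceeds the value $\epsilon=\pi/2$ in~\eqref{eq:eps} for small $t>0$. Since $B_1=D_2=0$, the failure of~\eqref{eq:decay} persists for every choice of $M$, $\lambda$, interfaces and gains. Condition~\eqref{eq:lmib} excludes this example, because $H(\delta)>0$ for $\delta$ near $-1$.

\subsection{Simulation Relation Error}
Let $\beta=1$, $K_1=1$, $K_2=-1$ and $R_1=R_2=1$. Then $H(\delta)=-3-2\delta\le-1$ on $[-1,1]$, so~\eqref{eq:lmi} holds with $M=\lambda=1$. Both gains in~\eqref{eq:cand} vanish. Theorems~\ref{thm:one} and~\ref{thm:two} give
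\[
|\y_1(t)-\y_2(t)|\le|\x_1(0)-\x_2(0)|
\]
for all bounded $\u_2$ and $\d_1$, whatever their size.

\section{Conclusion}\label{sec:conc}
The construction of~\cite{WLS23} reduces to two observations. The matching equalities determine the error velocity where the error is zero, and the Lyapunov inequality controls its change away from there. That inequality is needed at all slopes that occur, and with this correction the original interfaces, gains and error bound stand. We have not re-examined the numerical studies or the assume-guarantee arguments of~\cite{WLS23}.

\begin{thebibliography}{WLVS23}

\bibitem[BEFB94]{BEFB94}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan.
\emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem[GP09]{GP09}
A.~Girard and G.~J. Pappas.
Hierarchical control system design using approximate simulation.
\emph{Automatica}, 45(2):566--571, 2009.

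\bibitem[HLA$^+$26]{HLA26}
Z.~Huang, S.~Li, M.~Arcak, M.~Zamani, and B.~Zhong.
Hierarchical control for continuous-time systems via general approximate alternating simulation relations.
arXiv:2604.28108, 2026.

\bibitem[IB90]{IB90}
A.~Isidori and C.~I. Byrnes.
Output regulation of nonlinear systems.
\emph{IEEE Transactions on Automatic Control}, 35(2):131--140, 1990.

\bibitem[KWL20]{KWL20}
V.~Kurtz, P.~M. Wensing, and H.~Lin.
Robust approximate simulation for hierarchical control of linear systems under disturbances.
arXiv:2003.04136, 2020.

\bibitem[NGS26]{NGS26}
Z.~Niu, A.~Girard, and G.~Scarciotti.
Approximate simulation-based hierarchical control of nonlinear systems.
arXiv:2604.20509, 2026.

\bibitem[SDB25]{SDB25}
R.~Shima, A.~Davydov, and F.~Bullo.
Contractivity analysis and control design for Lur'e systems: Lipschitz, incrementally sector bounded, and monotone nonlinearities.
arXiv:2503.20177, 2025.

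\bibitem[WLS23]{WLS23}
B.~Wooding, A.~Lavaei, and S.~Soudjani.
Formal control of New England 39-bus test system: An assume-guarantee approach.
arXiv:2307.03467, 2023.

\bibitem[WLVS23]{WLVS23}
B.~Wooding, A.~Lavaei, V.~Vahidinasab, and S.~Soudjani.
Robust simulation functions with disturbance refinement.
In \emph{European Control Conference}, 2023.

\bibitem[ZA18]{ZA18}
M.~Zamani and M.~Arcak.
Compositional abstraction for networks of control systems: A dissipativity approach.
\emph{IEEE Transactions on Control of Network Systems}, 5(3):1003--1015, 2018. arXiv:1608.01590.

\end{thebibliography}

\appendix
\section{Proof of Statements}\label{app}

The first two proofs are the whole argument for the main result. The other two concern only the necessity and the feasibility of its hypotheses.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By~\eqref{eq:ma} and~\eqref{eq:lmia}, $\lVert C_1\x_1-C_2\x_2\rVert=\lVert C_1\e\rVert\le\V$, which is~\eqref{eq:out}.

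Fix $\x_2,\u_2,\d_1$ and regard the velocity of $\e$, interfaces included, as a function of $\x_1$ alone:
\[
\Delta(\x_1):=g_1(\x_1,u_\V,\d_1)-Pg_2(\x_2,\u_2,d_\V).
\]
At $\x_1=P\x_2$ the terms in $K_1$ and $K_2$ vanish, and by~\eqref{eq:mb} every $\phi$ has the argument $F_2\x_2$. The coefficients of $\x_2$ and $\phi(F_2\x_2)$ are then
\begin{gather*}
A_1P+B_1Q_2-PA_2-PD_2Q_1P,\\
E_1-PE_2+B_1(L_{21}-L_{22})-PD_2(L_{11}-L_{12}),
\end{gather*}
which are zero by~\eqref{eq:mc} and~\eqref{eq:md}. What remains is
\[
\w:=\Delta(P\x_2)=(D_1-PD_2R_1)\d_1+(B_1R_2-PB_2)\u_2 .
\]
The part of $\Delta$ that depends on $\x_1$ is $\bar A\x_1+\bar E\phi(F_1\x_1)$. So, with $\delta\in\Sl$ from~\eqref{eq:slope},
\begin{equation}\label{eq:key}
\Delta(\x_1)=\w+H(\delta)\e .
\end{equation}
Now~\eqref{eq:lmib}, the Cauchy--Schwarz inequality and the definition of the gains give
\[
\tfrac12\Lie(\V^2)=\e^TM\Delta(\x_1)\le\V\lVert\sqrt M\w\rVert-\lambda\V^2
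\le\lambda\V\bigl(\gamma_1(\lVert\d_1\rVert)+\gamma_2(\lVert\u_2\rVert)-\V\bigr),
\]
and~\eqref{eq:decay} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The function $W:=(\max\{\V^2-\epsilon^2,0\})^2$ is continuously differentiable, hence locally absolutely continuous along the trajectory. For almost all $t$,
\[
\dot W=2\max\{\V^2-\epsilon^2,0\}\,\Lie(\V^2)\le0,
\]
because~\eqref{eq:decay} applies whenever $\V>\epsilon$. Thus $0\le W(t)\le W(0)=0$. This means $\V\le\epsilon$ at all times, and~\eqref{eq:out} gives~\eqref{eq:eps}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Sufficiency is Theorem~\ref{thm:one}. Conversely, \eqref{eq:out} at $\x_2=0$ is~\eqref{eq:lmia}. For~\eqref{eq:lmib}, take any pair $(\x_1,\x_2)$ and any $\delta\in\Sl$ satisfying~\eqref{eq:slope}. Choose $\u_2=0$, a unit vector $\d_1$, and
\[
D_1=PD_2R_1+\lambda\,\e\,\d_1^T .
\]
Then $\w=\lambda\e$ and $\gamma_1(\lVert\d_1\rVert)=\V$, so~\eqref{eq:decay} applies. Identity~\eqref{eq:key}, whose derivation did not use~\eqref{eq:lmi}, yields
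\begin{equation}\label{eq:form}
\e^TM\bigl(H(\delta)+\lambda\mathbb{I}\bigr)\e\le0 .
\end{equation}
If $F_1=0$, this holds for $\delta=b$ and every $\e$, as required. Otherwise fix $\delta\in\Sl$ and a pair that realises it, with $F_1\e=c\ne0$. Adding an element of $\ker F_1$ to $\x_1$ preserves~\eqref{eq:slope}, so~\eqref{eq:form} holds on the hyperplane $F_1\e=c$. By homogeneity it holds whenever $F_1\e\ne0$, and by continuity for all $\e$. This is~\eqref{eq:lmib}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem}]
Matrices with $E_1\in\operatorname{im}[B_1\ \ PD_2]$ exist: take $E_1$ as the first column of $P$, and the first unit vector as the first column of $D_2$. For any such matrices, choose $L_{11}$ and $L_{21}$ so that $\bar E=0$, and put $K_1=Q_1=0$. Then $H(\delta)=A_1+B_1K_2$ for all $\delta$. By stabilisability there are $K_2$ and $\lambda>0$ for which $N:=A_1+B_1K_2+\lambda\mathbb{I}$ is Hurwitz, and then so is $H(\delta)$. For $c>0$, the positive-definite matrix
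\[
M=c\int_0^\infty\exp(N^Tt)\exp(Nt)\,dt
\]
satisfies $N^TM+MN=-c\,\mathbb{I}$, which gives~\eqref{eq:lmib}. Taking $c$ large gives~\eqref{eq:lmia}.
\end{proof}

\end{document}
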